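# Two-machine routing open shop on an arbitrary network: the exact gap between the optimum and the standard lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-machine routing open shop, two mobile machines leave a depot, process jobs located at the nodes of a network, and return. We study the basic model, in which travel times are symmetric and common to both machines. The worst ratio of the optimal makespan to the standard lower bound was known to be $6/5$ for trees and for the triangle, and to lie between $6/5$ and $4/3$ in general.

We determine this ratio for every connected graph with at least two nodes and every position of the depot, the worst case being taken over all edge weights and all sets of jobs. Exactly four values occur: $6/5$, $5/4$, $17/13$ and $4/3$. Three small rooted minors decide which value applies. In particular, the bound $6/5$ holds precisely for graphs with no cycle on four or more nodes, and the general bound $4/3$ is tight. Given an optimal traveling salesman tour, a schedule meeting the exact bound can be built in polynomial time.

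**Keywords:** scheduling; routing open shop; standard lower bound; optima localization; instance reduction; rooted minor

## 1. Introduction

In the open shop problem every job needs one operation on every machine. The operations of a job may be performed in any order, but not simultaneously. Gonzalez and Sahni [11] proved that for two machines the optimal makespan equals the larger of the maximum machine load and the maximum job length.

The routing open shop of Averbakh, Berman and Chernykh [1, 2] places the jobs at the nodes of an edge-weighted graph $G$. The machines start at a depot $v_0$, travel to the jobs, and must come back. The two-machine problem, denoted $RO2||R_{\max}$, contains the metric traveling salesman problem (TSP), and it is NP-hard even on two nodes [2].

Adding the unavoidable travel to the two quantities of Gonzalez and Sahni gives the *standard lower bound* $\bar R$, which need not be attained. The *optima localization* problem asks for the smallest $\rho$ such that the optimum always lies in $[\bar R,\rho\bar R]$. This number is also the best guarantee that an approximation algorithm can have with respect to $\bar R$.

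The answer is $6/5$ for two nodes [1] and for the triangle [7]. For trees, Chernykh and Lgotina [9] developed an instance reduction that preserves $\bar R$. They showed that the optimum equals $\bar R$ in three of its four outcomes, and proposed the cycle as a network to study next. Chernykh and Krivonogova [5] obtained the value $6/5$ for all trees. For arbitrary networks, Chernykh, Kononov and Sevastyanov [4] proved that $\rho\le 4/3$. The general question is the subject of [3]. To our knowledge, no instance of this model with ratio above $6/5$ has been published.

In this paper we solve the problem for each network separately. Let $\rho(G,v_0)$ be the worst ratio over all edge weights and all sets of jobs. Let $\Theta_k$ be the cycle on $2k+2$ nodes with a chord joining the depot to the opposite node. For a connected graph with at least two nodes we prove the following (Theorem 7.1).

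| Structure of $(G,v_0)$ | $\rho(G,v_0)$ |
|---|---|
| no cycle on four or more nodes | $6/5$ |
| such a cycle, but no rooted minor $\Theta_2$ | $5/4$ |
| a rooted minor $\Theta_2$, but no rooted minor $\Theta_3$ | $17/13$ |
| a rooted minor $\Theta_3$ | $4/3$ |

The main work lies in the upper bounds $5/4$ and $17/13$. An instance violating one of them has a single job at which the machines collide whenever they follow an optimal tour in opposite directions. We show that any moderately longer tour that reaches this job early enough yields a short schedule. We then show that such a tour exists unless the network contains the corresponding minor. Our tools also give short proofs of the known upper bounds $6/5$ and $4/3$, so the paper is self-contained.

Section 2 gives the definitions, and Section 3 describes the extremal instances. Section 4 studies the job at which the machines collide. Sections 5 and 6 prove the upper bounds for the restricted networks. Section 7 states the classification and its consequences, and Section 8 lists open questions.

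## 2. Preliminary notes

An instance consists of a connected simple graph $G=\langle V,E\rangle$ with non-negative travel times on the edges, a depot $v_0\in V$, and jobs $J_1,\dots,J_n$ located at nodes. Every node other than the depot holds at least one job.

Job $J_j$ has an operation of duration $a_j\ge0$ on machine $M_1$ and one of duration $b_j\ge0$ on machine $M_2$. As in [9], a machine must be at the job's node to perform an operation, even one of duration zero. Operations are not interrupted, and two operations of the same job or of the same machine do not overlap. The machines do not obstruct each other when traveling. The makespan is the time at which both have finished their work and returned to the depot. Its minimum is $R^*_{\max}$.

**Notation.**

- $d_j=a_j+b_j$ is the length of $J_j$, and $r_j$ is the distance from the depot to $J_j$.
- $a(X)$, $b(X)$ and $d(X)$ are the corresponding sums over a set $X$ of jobs.
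- $\ell_1=\sum_j a_j$ and $\ell_2=\sum_j b_j$ are the machine loads.
- $|P|$ is the total travel time, or length, of a walk $P$.
- $T^*$ is the length of a shortest closed walk through all nodes.

The standard lower bound [1] is
$$\bar R=\max\Bigl\{\ell_1+T^*,\ \ell_2+T^*,\ \max_j\,(d_j+2r_j)\Bigr\}.$$
We define $\rho(G,v_0)$ as the supremum of $R^*_{\max}/\bar R$ over all instances on $(G,v_0)$ with $\bar R>0$.

**Definition 2.1.** A graph $H$ with root $h_0$ is a *rooted minor* of $(G,v_0)$ if there are disjoint non-empty sets $V_x\subseteq V$, one for each node $x$ of $H$, such that:

1. every $V_x$ induces a connected subgraph, and $v_0\in V_{h_0}$;
2. $G$ has an edge between $V_x$ and $V_y$ whenever $xy$ is an edge of $H$.

The graph $\Theta_k$ has two *poles*. They are joined by an edge, the *chord*, and by two further paths, the *sides*, with $k$ inner nodes each. Its root is a pole.

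When proving upper bounds, we scale an instance so that $\bar R=1$. We then add two jobs at the depot, with durations $(1-T^*-\ell_1,\,0)$ and $(0,\,1-T^*-\ell_2)$. This preserves $\bar R$ and does not decrease the optimum. Afterwards
$$\ell_1=\ell_2=\ell:=1-T^*,\qquad d_j+2r_j\le1\quad\text{for all }j. \tag{1}$$

**Definition 2.2.** For $\delta\ge 0$, an instance is *$\delta$-bad* if it satisfies (1) and $R^*_{\max}>1+\delta$.

Thus $\rho(G,v_0)\le1+\delta$ whenever there is no $\delta$-bad instance on $(G,v_0)$.

**Definition 2.3.** A *tour* $\sigma$ is a closed walk from the depot along which every job is served once, at a specified visit to its node and in a specified order. Its *excess* is $\varepsilon(\sigma)=|\sigma|-T^*$. It is *optimal* if its excess is zero.

The *weight* of a part of a tour is twice its travel time plus the total length of the jobs served in it. We write $W_j^-(\sigma)$ and $W_j^+(\sigma)$ for the weights of the parts before and after $J_j$.

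Under (1), a machine that follows $\sigma$ without waiting needs time $1+\varepsilon(\sigma)$, and
$$W_j^-+d_j+W_j^+=2+2\varepsilon(\sigma),\qquad W_j^\pm\ge2r_j. \tag{2}$$
Along a tour, $W_j^-+d_j$ is non-decreasing and $W_j^++d_j$ is non-increasing.

All our schedules are obtained from the next lemma.

**Lemma 2.4.** *Assume (1), and partition the jobs into sets $A$ and $B$. Let $M_1$ follow a tour $\sigma_1$ that serves all of $A$ before $B$. Let $M_2$ follow a tour $\sigma_2$ that serves all of $B$ before $A$. Let the first machine of a job be $M_1$ for jobs of $A$, and $M_2$ for jobs of $B$.*

*Define $\lambda_j$ as $d_j$, plus the travel and processing time of the first machine of $J_j$ before $J_j$, plus that of the other machine after $J_j$. Then there is a schedule of makespan at most*
$$\max\Bigl\{1+\varepsilon(\sigma_1),\ 1+\varepsilon(\sigma_2),\ \max_j\lambda_j\Bigr\}.$$

*Proof.* Consider the precedence digraph given by the two tours and the order of the operations in each job. A path can pass from $M_1$ to $M_2$ only at a job of $A$. After that job $M_2$ serves only jobs of $A$, so the path cannot pass back. The same holds with the machines exchanged. Hence the digraph is acyclic, and every path changes machine at most once. Start each activity as early as possible. The makespan is then the length of a longest path. ∎

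## 3. Extremal instances

We first show that an instance on a minor can be transferred to the whole graph.

**Lemma 3.1.** *If a connected graph $(H,h_0)$ is a rooted minor of $(G,v_0)$, then every instance on $H$ yields an instance on $G$ with the same $\bar R$ and no smaller optimum.*

*Proof.* Since $G$ is connected, the sets $V_x$ can be enlarged to a partition of $V$ into connected sets. Give weight zero to the edges inside each set. Give every edge between $V_x$ and $V_y$ the weight $\operatorname{dist}_H(x,y)$. The distance between any node of $V_x$ and any node of $V_y$ is then $\operatorname{dist}_H(x,y)$.

Put the jobs of $x$ at one node of $V_x$, and put jobs $(0,0)$ at its other nodes. This preserves $T^*$ and $\bar R$. Every schedule for the new instance gives a schedule for the original one that is no longer. ∎

The first of the following four instances is due to Averbakh, Berman and Chernykh [1].

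**Lemma 3.2.** *There are instances on $K_2$, on the cycle $C_4$, on $\Theta_2$ and on $\Theta_3$ with $R^*_{\max}/\bar R$ at least $6/5$, $5/4$, $17/13$ and $4/3$, respectively.*

*Proof.* **The graph $K_2$.** The edge has weight 1. The depot holds a job $(4,0)$, and the other node holds two jobs $(2,4)$. Then $\bar R=10$.

In a schedule shorter than 12, each machine makes only one trip. Reversing time if necessary, assume that $M_1$ processes the depot job before its trip. It then reaches the other node no earlier than time 5. The second operation of $M_2$ at that node starts at a time in $[5,7)$. Machine $M_1$ cannot complete the same job before this operation. If it processes the job afterwards, it returns no earlier than $5+4+2+1=12$. Hence $R^*_{\max}\ge12$.

**The graph $C_4$.** All edges have weight 1. Each neighbor of the depot holds a job $(1,1)$, and the opposite node holds a job $(2,2)$. Then $\bar R=8$.

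In a schedule shorter than 10, each machine travels for less than 6 units of time. Closed walks in $C_4$ have even length, so each machine goes around the cycle exactly once. It therefore needs 3 units of time before the job $(2,2)$ and 3 units after it. This gives a makespan of at least $3+4+3=10$. Hence $R^*_{\max}\ge10$.

**The graphs $\Theta_2$ and $\Theta_3$.** The inner nodes of the sides hold jobs $(0,0)$. The remaining data are as follows.

| Graph | Each side edge | Chord | Job at the second pole | $\bar R$ |
|---|---|---|---|---|
| $\Theta_2$ | 3 | 5 | $(8,8)$ | 26 |
| $\Theta_3$ | 1 | 2 | $(4,4)$ | 12 |

The values of $\bar R$ follow from the job bounds $16+10$ and $8+4$, together with $T^*\le18$ and $T^*\le8$.

Consider a closed walk through all nodes. The edges of one side are all used an odd number of times or all an even number of times, and at most one of them is unused. If the chord is used exactly once, then one side is odd and the other is even.

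In $\Theta_2$ an odd side costs at least 9 and an even side at least 12. A machine that uses the chord therefore travels for at least $\min\{5+9+12,\ 10+9+9\}=26$, and finishes no earlier than 34. If neither machine uses the chord, the makespan is at least $9+16+9=34$.

In $\Theta_3$ an odd side costs at least 4 and an even side at least 6. A machine that uses the chord travels for at least $\min\{2+4+6,\ 4+4+4\}=12$, and finishes no earlier than 16. If neither machine uses the chord, the makespan is at least $4+8+4=16$. ∎

The jobs $(0,0)$ may be given small positive durations at an arbitrarily small loss in the ratio.

## 4. Central jobs

Sending the machines around one tour in opposite directions is a standard device for this problem (see [2, 4]). We need it for tours that are not necessarily optimal.

**Definition 4.1.** For a fixed $\delta$, a job $J_j$ is *central* for a tour if
$$W_j^-+d_j>1+\delta\quad\text{and}\quad W_j^++d_j>1+\delta.$$

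**Lemma 4.2.** *In a $\delta$-bad instance, every tour $\sigma$ of excess $\varepsilon\le\delta$ has a central job. Every such job $J_j$ satisfies*
$$d_j>2(\delta-\varepsilon),\qquad W_j^\pm<1-\delta+2\varepsilon. \tag{3}$$

*Proof.* Let $M_1$ follow $\sigma$, and let $M_2$ follow its reverse. Let $A$ consist of the jobs with $W_j^-+d_j\le1+\delta$. These form an initial segment of $\sigma$, so Lemma 2.4 applies.

We have $\lambda_j=W_j^-+d_j$ for jobs of $A$, and $\lambda_j=W_j^++d_j$ for the other jobs. Since the instance is $\delta$-bad, some job outside $A$ has $\lambda_j>1+\delta$. This job is central. The inequalities (3) follow from (2). ∎

The next lemma applies when a central job is close to the depot. It adapts the three-group construction of de Werra [10] and the cyclic shifts used by Khramova and Chernykh [12].

**Lemma 4.3.** *Assume (1). If $W_c^-\le1$ and $W_c^+\le1$ for a job $J_c$ in an optimal tour, then $R^*_{\max}\le1+2r_c$.*

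*Proof.* Let $X_0$ and $X_2$ be the sets of jobs before and after $J_c$, and let $X_1=\{J_c\}$. Indices are taken modulo 3. Let $x$ and $y$ be the travel times before and after $J_c$, and put $r=r_c$. Then $r\le\min\{x,y\}$.

We define tours $\sigma_i$ that serve the groups in the order $X_i,X_{i+1},X_{i+2}$. The tour $\sigma_0$ is the given one. Both $\sigma_1$ and $\sigma_2$ go to the node of $J_c$ by a shortest path, follow the closed walk of $\sigma_0$ once around from there, and return by a shortest path. The tour $\sigma_1$ serves $J_c$ first, and $\sigma_2$ serves it last. Both have excess $2r$.

The three numbers $u_i=b(X_{i+1})-a(X_i)$ sum to zero. Hence $u_{i-1}\ge0\ge u_i$ for some $i$, that is,
$$b(X_{i+1})\le a(X_i),\qquad a(X_{i+2})\le b(X_i).$$
Apply Lemma 2.4 with $M_1$ following $\sigma_i$, with $M_2$ following $\sigma_{i+1}$, and with $A=X_i$.

For a job of $A$, the value $\lambda_j$ is at most $x+r+d(X_0)$, or $d_c+2r$, or $r+y+d(X_2)$, for $i=0,1,2$ respectively. Each of these is at most 1.

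For a job outside $A$, the travel time in $\lambda_j$ is $r+y$, or $T^*+2r$, or $x+r$, respectively. The processing time in $\lambda_j$ is at most
$$b(X_{i+1})+\max\{a(X_{i+1}),\,b(X_{i+2})\}+a(X_{i+2})\le\ell.$$
Thus $\lambda_j\le1+2r$. ∎

**Proposition 4.4.** *In a $\delta$-bad instance, every optimal tour has a central job, and every such job $J_c$ satisfies*
$$W_c^\pm<1-\delta,\qquad d_c>2\delta,\qquad 2r_c>\delta. \tag{4}$$
*In particular, $\delta<1/3$. If $\delta\ge1/4$, then all optimal tours have the same unique central job.*

*Proof.* Lemma 4.2 gives the existence of a central job and the first two inequalities. Lemma 4.3 then gives the third. It follows that $3\delta<d_c+2r_c\le1$.

Now let $\delta\ge1/4$, and suppose that a job $J_j\ne J_c$ is central for some optimal tour. In that tour $J_c$ comes before or after $J_j$. One of $W_j^-$ and $W_j^+$ is therefore at least $d_c+2r_c>3\delta\ge1-\delta$. This contradicts (4) for $J_j$. ∎

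The inequality $\delta<1/3$ recovers the bound $\rho\le4/3$ of [4].

## 5. Networks without long cycles

For trees the following theorem is due to Chernykh and Krivonogova [5], and for the triangle it is due to Chernykh and Lgotina [7]. Our proof combines Proposition 4.4 with the contraction of subtrees from [9].

**Theorem 5.1.** *If $G$ has no cycle on four or more nodes, then $\rho(G,v_0)\le6/5$.*

*Proof.* Suppose that there is a $\frac15$-bad instance.

**Reduction.** Every block of $G$ is an edge or a triangle. Replace each triangle by a three-edge star with a new center that realizes the same three distances. The triangle inequality makes this possible. The network becomes a tree, and the distances between the original nodes do not change. The new nodes hold no jobs, which does not affect the arguments of Section 4.

Root the tree at $v_0$. We may assume that the jobs are at the leaves, one per leaf, and that every other node has two children. To achieve this, add edges of weight zero, suppress non-root nodes with one child, and add jobs $(0,0)$ at the depot if necessary. The value $T^*$ is twice the total edge weight.

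Let $\Omega(v)$ be the total length of the jobs in the subtree of $v$, plus four times the total weight of the edges of that subtree. Then $\Omega(v_0)=2$. Choose a node $v$ such that
$$\Omega(v)+2\operatorname{dist}(v_0,v)>1$$
and no child of $v$ satisfies the corresponding inequality. By (1), $v$ is not a leaf. Put $h=\operatorname{dist}(v_0,v)$, and let $t_1,t_2$ be the weights of the edges to its children.

Replace the subtree of each child by a single job at that child. Each operation of this job stands for a complete round of the subtree, including travel and processing. Call the two jobs $J_1$ and $J_2$. In the same way, replace every other branch leaving the path from $v_0$ to $v$ by a job at its node of attachment. Let $X$ be the set of these jobs.

The replacements preserve $\ell_i+T^*$, and every schedule for the new instance gives one for the old instance. By the choice of $v$ and the identity $2=d(X)+4h+\Omega(v)$,
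$$d_i+2(h+t_i)\le1\quad(i=1,2),\qquad d(X)+2h<1. \tag{5}$$
So the new instance satisfies (1) and is $\frac15$-bad.

**Schedules.** Consider the optimal tour that serves $X$ on the way out, then $J_1$, then $J_2$. By (5), its central job is neither $J_2$ nor a job of $X$. Hence it is $J_1$. Definition 4.1 and (4) give
$$d(X)+d_1+2(h+t_1)>\tfrac65,\qquad d_2+2(h+t_2)<\tfrac45,\qquad T^*\ge2r_1>\tfrac15.$$
The same inequalities hold with the indices 1 and 2 exchanged. Consequently
$$d(X)>\tfrac25,\qquad d_1<\tfrac45,\qquad d_2<\tfrac45,\qquad \ell<\tfrac45. \tag{6}$$

Put $\alpha_i=a_i-b(X)$ and $\beta_i=b_i-a(X)$. Let $M_1$ serve $J_1,J_2$ and then $X$ on the way home. Let $M_2$ serve $X$ on the way out and then $J_1,J_2$. Both tours are optimal.

Apply Lemma 2.4 with $A=\{J_1,J_2\}$. Jobs of $X$ have $\lambda_j\le d(X)+2h<1$, while $\lambda_1=1+\alpha_1$ and $\lambda_2=1+\beta_2$. Thus $\max\{\alpha_1,\beta_2\}>\frac15$. Exchanging $J_1$ and $J_2$ gives $\max\{\alpha_2,\beta_1\}>\frac15$.

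One of the sums $\alpha_1+\beta_1$, $\alpha_2+\beta_2$, $\alpha_1+\alpha_2$, $\beta_1+\beta_2$ therefore exceeds $\frac25$. The first two equal $d_1-d(X)$ and $d_2-d(X)$, and the last two are at most $\ell-d(X)$. By (6), all four are smaller than $\frac25$, a contradiction. ∎

## 6. Networks with an excluded minor

In the next two lemmas the network is arbitrary, $\delta\ge1/4$, and the instance is $\delta$-bad. Let $J_c$ be the common central job of all optimal tours, let $z$ be its node, and put $r=r_c$.

We first show that no other sufficiently long job lies close to $J_c$.

**Lemma 6.1.** *Let $J_j\ne J_c$ be a job at distance $t$ from $z$. If $2t<\delta$, then $d_j\le d_c-2\delta$.*

*Proof.* Suppose that $2t<\delta$ and $d_j>d_c-2\delta$. Take an optimal tour $\pi$, oriented so that $J_j$ precedes $J_c$. Write its job sequence as $X,K,J_c,Y$, where $K$ begins with $J_j$. Let $x'$ and $x$ be the travel times of $\pi$ before $J_j$ and before $J_c$. Then $r\le x'+t\le x$. Put
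$$W=W_c^-(\pi)=2x+d(X)+d(K),\qquad U=2(x'+t)+d(X).$$
By (4), $W<1-\delta$. Since $U\le W-d_j$, we obtain
$$U+d_c<1+\delta. \tag{7}$$

**Case 1: $U+d_c-2r\ge3\delta$.** Modify $\pi$ by serving $J_c$ on a round trip made immediately before $J_j$. The new tour has excess $2t<\delta$, and its weight before $J_c$ is $U$. By (7), neither $J_c$ nor an earlier job is central for it.

The next job is $J_j$. Using (2) and $2t<\delta<2r$, we find that in the new tour
$$W_j^++d_j=2+4t-(U+d_c+2t)\le2+2t-2r-3\delta<2-3\delta\le1+\delta.$$
So neither $J_j$ nor a later job is central. This contradicts Lemma 4.2.

**Case 2: $U+d_c-2r<3\delta$.** Let $M_2$ follow the reverse of $\pi$. Let $M_1$ proceed as follows.

1. It follows $\pi$ up to $J_j$, serving only $X$.
2. It takes a shortest path to $z$ and serves $J_c$.
3. It follows $\pi$ backwards as far as $J_j$, serving $K$ in reverse order.
4. It takes a shortest path to $z$ and completes $\pi$, serving $Y$.

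This tour has excess $2t<\delta$. Apply Lemma 2.4 with $B=Y$.

Jobs of $X$ have $\lambda_i\le W<1$, and jobs of $Y$ have $\lambda_i\le W_c^+(\pi)<1$. Both machines serve $K$ in the same order along the same walk. Hence jobs of $K$ have
$$\lambda_i\le x'+t+x+d(X)+d(K)+a_c\le W+a_c.$$
Finally, $\lambda_c$ equals
$$\Lambda_1=x'+t+a(X)+d_c+x+b(X)+b(K).$$
Thus $\max\{\Lambda_1,W+a_c\}>1+\delta$. Exchanging the machines gives $\max\{\Lambda_2,W+b_c\}>1+\delta$, where $\Lambda_2$ is obtained from $\Lambda_1$ by exchanging $a$ and $b$.

We obtain a contradiction by showing that the sum of these two maxima is less than $2+2\delta$. First,
$$\Lambda_1+\Lambda_2=(U+d_c-2r)+(d_c+2r)+W<3\delta+1+(1-\delta)=2+2\delta.$$
Second,
$$(W+a_c)+(W+b_c)<2(1-\delta)+1\le2+2\delta.$$
Third,
$$\Lambda_1+(W+b_c)=\bigl[x'+t+a(X)+d_c-r\bigr]+\bigl[r+x+b(X)+b(K)+b_c\bigr]+W.$$
The first bracket is at most $U+d_c-2r<3\delta$, because $r\le x'+t$. The second is at most $T^*+\ell=1$. So this sum is also less than $2+2\delta$. The fourth sum, $\Lambda_2+(W+a_c)$, is symmetric to the third. ∎

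It follows that no tour of moderate excess can reach $J_c$ early.

**Lemma 6.2.** *No tour $\sigma$ satisfies both*
$$\varepsilon(\sigma)\le r+2\delta-\tfrac12\qquad\text{and}\qquad W_c^-(\sigma)+d_c\le1+\delta. \tag{8}$$

*Proof.* Suppose that $\sigma$ satisfies (8), and write $\varepsilon=\varepsilon(\sigma)$. By (1) and (4), $r<\frac12-\delta$, so $\varepsilon<\delta$. Lemma 4.2 provides a central job $J_j$ for $\sigma$. By the second condition in (8), this job comes strictly after $J_c$. Let $t$ be its distance from $z$. From (3) and (1),
$$d_j>2\delta-2\varepsilon\ge1-2r-2\delta\ge d_c-2\delta,$$
and
$$2r+d_c+2t\le W_j^-(\sigma)<1-\delta+2\varepsilon\le2r+3\delta.$$
Hence $2t<3\delta-d_c<\delta$. This contradicts Lemma 6.1. ∎

We now construct such a tour in a network with an excluded minor. The next lemma concerns tours only and holds for any instance.

**Lemma 6.3.** *Let $k\ge2$, and suppose that $\Theta_k$ is not a rooted minor of $(G,v_0)$. Let $J_c$ be a job with $r=r_c>0$. Then there are an optimal tour $\pi$ and a tour $\sigma$ such that, with $W=W_c^-(\pi)$,*
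$$W_c^-(\sigma)\le r+\frac W2,\qquad \varepsilon(\sigma)\le r+\frac{k-2}{2k}\,W. \tag{9}$$

*Proof.* Let $z$ be the node of $J_c$, and let $P$ be a shortest simple path from $v_0$ to $z$.

**Step 1: two paths from $v_0$ to $z$.** Let $H$ be the multigraph formed by the edges of a shortest closed walk through all nodes, counted with multiplicity. It is connected and all its degrees are even, so it has no bridge.

Consider the chain of blocks of $H$ leading from $v_0$ to $z$. Let $v_0=z_0,z_1,\dots,z_m=z$ be its two ends and the cut nodes between consecutive blocks. The $h$-th block contains two edge-disjoint paths from $z_{h-1}$ to $z_h$ with no common inner node. These may be two parallel edges. Let $N$ be the union of these $m$ pairs of paths.

We claim that in each pair at least one path does not have $k$ consecutive inner nodes outside $P$. Otherwise, delete $k$ such nodes from each path of that pair. Then $N$ splits into two connected parts, $N^-\ni v_0$ and $N^+\ni z$. The path $P$ avoids the deleted nodes, so it has a subpath from $N^-$ to $N^+$ with no inner node in $N$. Add the inner nodes of this subpath to $N^-$. The two parts and the $2k$ deleted nodes now form a rooted minor $\Theta_k$, which proves the claim.

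Choose such a path from each pair, and concatenate the chosen paths into a path $L$. Concatenate the other paths into a path $Q$. Both lead from $v_0$ to $z$, and
$$\text{among any $k$ consecutive nodes of $L$, at least one lies on $P$ or on $Q$.} \tag{10}$$

**Step 2: the tour $\pi$.** Remove the edges of $L$ and $Q$ from $H$. All degrees remain even, and every component meets $N$. Assign each component to one of its nodes in $N$.

To *serve a node* $v$ of $N$ means the following. We serve the jobs at $v$ other than $J_c$. If a component is assigned to $v$, we then follow an Euler circuit of that component and serve the jobs at its nodes outside $N$.

These circuits have total length $T^*-|L|-|Q|$. Therefore any closed walk $Z$ from the depot through all nodes of $N$ gives a tour of excess $|Z|-|L|-|Q|$, once we decide at which visits $J_c$ and the nodes of $N$ are served.

For a subpath $L'$ of $L$, let $\omega(L')$ be the total weight of serving its nodes that are not on $Q$. The tour $\pi$ follows $L$ and serves the nodes not on $Q$. It then serves $J_c$ and returns along $Q$, serving the remaining nodes. This tour is optimal, and
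$$W=2|L|+\omega(L).$$

**Step 3: shortcuts at the two ends.** List the common nodes of $L$ and $P$ in their order on $L$. The list starts with $v_0$ and ends with $z$. So it has consecutive members $u,w$ with
$$\operatorname{dist}(v_0,u)\le r/2<\operatorname{dist}(v_0,w).$$
The node $u$ precedes $w$ on both paths. Cut the paths at these nodes, writing $L=L_1L_2L_3$ and $P=P_1P_2P_3$. Put $p_i=|P_i|$. Then $p_1,p_3\le r/2$ and $p_i\le|L_i|$.

Let $Z_1$ be the closed walk from $v_0$ that follows $L_1$ and returns along $P_1$. Let $Z_3$ be the closed walk from $z$ that follows $P_3$ backwards and returns along $L_3$. Put
$$s_i=2(|L_i|-p_i)+\omega(L_i),\qquad i=1,3.$$

Suppose that $s_1\ge W/2-r$. In $\pi$, replace $L_1$ by $P_1$, and append $Z_1$ at the end. Postpone to $Z_1$ the service that $\pi$ performed on $L_1$. The excess is $2p_1\le r$, and the weight before $J_c$ is $W-s_1\le r+W/2$. So (9) holds.

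If $s_3\ge W/2-r$, we similarly replace $L_3$ by $P_3$ and insert $Z_3$ immediately after $J_c$. The excess is $2p_3\le r$, and the weight before $J_c$ is $W-s_3$. Again (9) holds.

We may therefore assume that
$$2r+s_1\le r+W/2,\qquad 2r+s_3\le r+W/2. \tag{11}$$

**Step 4: a shortcut in the middle.** No inner node of $L_2$ lies on $P$. By (10), the nodes of $Q$ cut $L_2$ into pieces with at most $k$ edges each. Write every piece as a sequence of exactly $k$ steps, adding stationary steps of length zero where needed.

Fix $i\in\{1,\dots,k\}$, and remove the $i$-th step from every piece. Let $D_i$ be the total length removed, so that $\sum_iD_i=|L_2|$. What remains of a piece consists of two *spurs*, one attached to each of its ends. Each end is $u$, $w$ or a node of $Q$. For $i=1$ the spur at $u$ is trivial, and for $i=k$ the spur at $w$ is trivial.

Define a tour $\sigma_i$ by the following table. The path $Q$ is followed from $z$ to $v_0$.

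| | Walk before $J_c$ | Nodes served before $J_c$ | Walk after $J_c$ |
|---|---|---|---|
| $i=1$ | $L_1P_2P_3$ | those of $L_1$ not on $Q$ | $Z_3,\ Q$ |
| $1<i<k$ | $P_1P_2P_3$ | none | $Z_3,\ Q,\ Z_1$ |
| $i=k$ | $P_1P_2L_3$ | those of $L_3$ not on $Q$ | $Q,\ Z_1$ |

In each row, the walk after $J_c$ visits the attachment node of every non-trivial spur. Insert at that visit a trip along the spur and back. All remaining nodes of $N$ can now be served after $J_c$.

The weight before $J_c$ in the three rows is $2r+s_1$, $2r$ and $2r+s_3$, respectively. By (11) and $W\ge2r$, every $\sigma_i$ satisfies the first inequality in (9).

The spurs contribute $2(|L_2|-D_i)$ to the length. Writing $[\cdot]$ for the indicator of a condition, we get
$$\varepsilon(\sigma_i)=p_2+2p_1[i\ne1]+2p_3[i\ne k]+|L_2|-2D_i.$$
Summing over $i$ gives
$$\sum_{i=1}^k\varepsilon(\sigma_i)=kr+(k-2)\bigl(p_1+|L_2|+p_3\bigr)\le kr+(k-2)|L|\le kr+(k-2)\frac W2.$$
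Hence some $\sigma_i$ also satisfies the second inequality in (9). ∎

Combining the last two lemmas gives the remaining upper bounds.

**Theorem 6.4.** *If $\Theta_2$ is not a rooted minor of $(G,v_0)$, then $\rho(G,v_0)\le5/4$. If $\Theta_3$ is not a rooted minor of $(G,v_0)$, then $\rho(G,v_0)\le17/13$.*

*Proof.* Let $(k,\delta)$ be $(2,\frac14)$ or $(3,\frac4{13})$. In both cases
$$\frac{k-2}{2k}(1-\delta)=2\delta-\frac12.$$
Suppose that there is a $\delta$-bad instance. Let $J_c$ be the common central job of its optimal tours. By (4), $r=r_c>\delta/2$, so Lemma 6.3 provides tours $\pi$ and $\sigma$.

Since $J_c$ is central for $\pi$, we have $W<1-\delta$. Now (9) gives $\varepsilon(\sigma)\le r+2\delta-\frac12$. It also gives
$$W_c^-(\sigma)+d_c\le r+\frac W2+1-2r<\frac32-\delta\le1+\delta.$$
This contradicts Lemma 6.2. ∎

## 7. Tight optima localization for every network

**Theorem 7.1.** *Let $G$ be a connected graph with at least two nodes, and let $v_0$ be its depot. For the two-machine routing open shop with symmetric travel times common to both machines,*
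$$\rho(G,v_0)=\begin{cases}
6/5&\text{if $G$ has no cycle on four or more nodes,}\\
5/4&\text{if $G$ has such a cycle, but no rooted minor $\Theta_2$,}\\
17/13&\text{if $G$ has a rooted minor $\Theta_2$, but no rooted minor $\Theta_3$,}\\
4/3&\text{if $G$ has a rooted minor $\Theta_3$.}
\end{cases}$$
*In each case the ratio is attained by an instance on $(G,v_0)$. Given an instance and a shortest closed walk through all its nodes, a schedule of makespan at most $\rho(G,v_0)\bar R$ can be built in polynomial time.*

*Proof.* The upper bounds are Theorem 5.1, Theorem 6.4 and Proposition 4.4.

The lower bounds follow from Lemmas 3.1 and 3.2. Here an edge gives a rooted minor $K_2$, and a cycle on at least four nodes gives a rooted minor $C_4$. Indeed, the sets of such a minor can be enlarged to cover $V$, and by symmetry any node of $K_2$ or $C_4$ may serve as the root.

For the algorithm, observe that each use of $\delta$-badness in our proofs only asserts that one explicitly described schedule is longer than $1+\delta$. For each $\delta$, the argument examines a bounded number of schedules. They are built in polynomial time from the given walk by computing shortest paths, blocks, disjoint paths, Euler circuits and contractions.

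Carry out the constructions for $\delta=\frac15,\frac14,\frac4{13},\frac13$, and return the best schedule found. A run is abandoned if its structural step fails. This happens when $G$ has a block that is neither an edge nor a triangle (for $\delta=\frac15$), or when a pair in Step 1 of Lemma 6.3 has no suitable path. The run with $\delta=\rho(G,v_0)-1$ is not abandoned, and it produces a schedule of the required length. ∎

Theorem 7.1 has the following consequences.

1. **Complete networks.** For $K_p$ the ratio is $6/5$ when $p=2,3$, it is $5/4$ when $p=4,5$, it is $17/13$ when $p=6,7$, and it is $4/3$ when $p\ge8$. In particular, the tight interval for the unrestricted two-machine problem is $[\bar R,\frac43\bar R]$.

2. **Cycles and cacti.** A graph whose blocks are edges and cycles has no minor $\Theta_2$. Its ratio is therefore $5/4$ as soon as one of its cycles has at least four nodes. Its TSP is solved block by block: a cycle is either traversed once, or traversed twice with its longest edge omitted. This gives a polynomial $5/4$-approximation algorithm for these networks.

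3. **Position of the depot.** On the six-node graph $\Theta_2$, the ratio is $17/13$ if the depot is a pole and $5/4$ otherwise. If the worst case is also taken over the position of the depot, Theorem 7.1 holds with ordinary minors in place of rooted ones.

4. **Proportionate and preemptive problems.** The instances on $C_4$, $\Theta_2$ and $\Theta_3$ have $a_j=b_j$ for all jobs, and their analysis remains valid if operations may be interrupted. So for every graph with a cycle on four or more nodes, the same ratio is exact for the proportionate problem (studied on trees in [6]) and for the preemptive problem.

## 8. Conclusion

We have found the tight optima localization interval of the two-machine routing open shop for every network and every depot, with symmetric travel times common to both machines. The value $6/5$ does not survive a single cycle on four nodes. On networks with a rooted minor $\Theta_3$, any approximation guarantee below $4/3$ must be proved against a stronger lower bound than $\bar R$.

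Two questions arise from this classification.

**Problem 1.** Find the corresponding classification when the two machines have different travel times, as in [8].

**Problem 2.** For a fixed number $m\ge3$ of machines, does the worst ratio still take only finitely many values as the network varies?
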